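# Rare Switching for Every Gaussian Process Bandit Algorithm: Tight Trade-offs Between Regret and Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of an unknown function in a Reproducing Kernel Hilbert Space (RKHS) from noisy rewards, when changing the action is costly. We show that *every* algorithm for this problem can be made to switch rarely at almost no loss. Under Gaussian noise, our black-box wrapper multiplies the expected regret of a given algorithm by at most $1+\varepsilon$, on each function separately and up to an additive constant. It makes $O(\varepsilon^{-2}(\gamma_T+\ln T))$ switches in expectation, where $\gamma_T$ is the maximum information gain at regularization of order $\varepsilon^2/\ln T$. For linear bandits, $O(\varepsilon^{-2}d\ln T)$ switches reproduce the law of the given algorithm exactly. We prove a converse in terms of $\gamma_T$ for every kernel. We also determine the trade-off between regret and switches for the linear, squared exponential and Matérn kernels, both function by function and in the worst case.

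## 1 Introduction

In many black-box optimization tasks, preparing a new input costs far more than measuring the current one again. A new compound must be synthesized, or a machine reconfigured. The usual Gaussian process (GP) bandit methods, such as GP-UCB, Thompson sampling and expected improvement, may request a new input in each of the $T$ rounds.

Bogunovic et al. (2022) gave a further reason to switch rarely: a reward averaged over many plays is hard to corrupt. Their algorithm, RGP-PE, uses $O(\gamma_T)$ actions in each of $O(\ln T)$ epochs. This property is tied to its elimination scheme, and in their experiments that scheme generally had higher regret than a freely switching baseline. Other rarely switching GP algorithms are also designed and analyzed one at a time. Their analyses preserve a worst-case *bound*, which can be far above the regret of the original method.

In this paper, we ask whether rare switching can be imposed on an arbitrary algorithm while preserving its actual regret, and how many switches this takes. We show that it can, and that the information gain governs the number of switches.

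**Related work.** Apart from RGP-PE, the closest work is that of Calandriello et al. (2022). They modify GP-UCB and expected improvement to use about $\gamma_T$ switches, with regret bounds of order $\gamma_T\sqrt T$ up to logarithms. Both papers follow the determinant-doubling idea of Abbasi-Yadkori et al. (2011). Batched methods (Karbasi et al., 2021; Li and Scarlett, 2022; Ma et al., 2026) limit how often feedback is read, but not how often the action changes.

For $K$ independent arms, $\Theta(K\ln\ln T)$ switches are necessary and sufficient for near-minimax regret (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019). With independent arms, one can also serve an arbitrary algorithm from queues of stored rewards, as Joulani et al. (2013) do for delayed feedback. Queues do not help in our setting, since the algorithm may never request the same point twice.

Our wrapper draws on two other ideas. The first is that a Gaussian estimate can be split into independent parts by adding noise (Hansen and Torgersen, 1974; Rasines and Young, 2023). The second is the sampling of rank-one terms by their leverage relative to a barrier, from spectral sparsification (Batson et al., 2012; Cohen et al., 2016).

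**Contributions.**

- We give a wrapper that runs any algorithm with few switches, at an arbitrarily small multiplicative cost in regret (Theorem 3 and Corollary 4). For linear bandits the simulation is exact (Corollary 5).
- We show for every kernel that a simulation of this kind needs $\Omega(\gamma_T)-O(\ln T)$ switches (Theorem 7).
- We determine the trade-off between regret and switches for three standard kernels, with lower bounds that apply to all policies (Theorem 8).
- We extend the wrapper to sub-Gaussian noise, at a polylogarithmic cost in regret (Proposition 6).

## 2 Problem Setting and Preliminaries

The domain $\mathcal X$ is finite or a compact subset of $\mathbb R^d$. The kernel $k$ is continuous, with $k(x,x)\le1$ and RKHS $\mathcal H_k$. In round $t$, a policy plays $x_t$ and observes $y_t=f(x_t)+\eta_t$, where $f\in\mathcal H_k$. Unless stated otherwise, the $\eta_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is known. There are no corruptions.

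For a possibly randomized policy $\pi$, define

$$R_T(\pi,f)=\mathbb E\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big),\qquad S_T(\pi,f)=1+\mathbb E\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}.$$

An orthonormal basis of $\mathcal H_k$ gives features $\phi(x)\in\ell_2$ with $k(x,x')=\phi(x)^\top\phi(x')$. The maximum information gain at regularization $\lambda>0$ is

$$\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det\Big(I+\lambda^{-1}\sum_{t=1}^T\phi(x_t)\phi(x_t)^\top\Big).$$

For $\rho>1$, let $\kappa(\rho)=\ln\rho-1+1/\rho$. This is positive, with $\kappa(1+\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$ and $\kappa(\rho)\sim\ln\rho$ as $\rho\to\infty$.

### 2.1 Gaussian Process Updates with Signed Weights

Let $g$ be a function and $c$ a covariance function on $\mathcal X$. If $1+nc(z,z)>0$, the *update at $z$ with value $y$ and weight $n$* is

$$g\leftarrow g+\frac{n\,c(\cdot,z)}{1+n\,c(z,z)}\big(y-g(z)\big),\qquad c\leftarrow c-\frac{n\,c(\cdot,z)\,c(z,\cdot)}{1+n\,c(z,z)}.\tag{1}$$

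For $n\ge1$, this is the usual GP update for $n$ rewards with average $y$. We also use $n=-1$, which removes the information contained in one reward.

## 3 A Rare-Switching Wrapper

### 3.1 Algorithm and Simulated Feedback

The wrapper sits between a given policy $\mathcal A$ and the environment. We call the actions chosen by $\mathcal A$ *requests*, and the actions actually taken *plays*.

The wrapper keeps a *reserve* $(g,c)$, which is an estimate of $f$ built from information that $\mathcal A$ has not yet received. Every request is answered from the reserve. Occasionally, the wrapper refills the reserve by playing the requested action for a whole block of rounds.

> **Algorithm 1: Rare-switching wrapper**
>
> **Input:** policy $\mathcal A$, overhead $\rho>1$, regularization $\lambda>0$.
>
> Set $c=k/\lambda+1$ and draw $g\sim GP(0,\sigma^2c)$. For $t=1,2,\dots$:
>
> 1. Receive the request $z_t$. Set $\ell_t=c(z_t,z_t)$ and $m_t=(\rho-1)(1/\ell_t-1)$.
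> 2. If $m_t>\lfloor\rho\rfloor$, set $n_t=\lceil m_t\rceil$ with probability $\rho/\lceil m_t\rceil$, and $n_t=0$ otherwise. If $m_t\le\lfloor\rho\rfloor$, draw $n_t\in\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$ with mean $\rho$.
> 3. If $n_t\ge1$, play $z_t$ for a block of $n_t$ rounds. Apply (1) at $z_t$ with the average reward and weight $n_t$.
> 4. Using the current $(g,c)$, draw $\tilde y_t\sim N\big(g(z_t),\,\sigma^2(1-c(z_t,z_t))\big)$.
> 5. Apply (1) at $z_t$ with value $\tilde y_t$ and weight $-1$. Return $\tilde y_t$ to $\mathcal A$.

The function $g$ is needed only at requested points, so it can be sampled lazily. We write $\mathcal A'$ for the resulting policy, which is judged on its first $T$ plays. Define

$$\varphi(x)=\big(\lambda^{-1/2}\phi(x),\,1\big),\qquad V_t=I+\sum_{s\le t}(n_s-1)\varphi(z_s)\varphi(z_s)^\top,\qquad N_t=\sum_{s\le t}n_s.$$

Each request causes $\rho$ plays on average. The first lemma shows that the reserve never runs out, and that its log-determinant grows in proportion to the number of blocks.

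**Lemma 1 (Growth of the reserve).** *For any adaptively chosen requests, Steps 4 and 5 are well defined, $V_t\succ0$ and $N_t\ge t$. Conditionally on everything before Step 2,*

$$\mathbb E\Big[\ln\frac{\det V_t}{\det V_{t-1}}\Big]\ge\kappa(\rho)\,\mathbb P(n_t\ge1).$$

For the analysis, consider the *ideal run*, in which the initial $g$ is drawn from $GP(f,\sigma^2c)$ and nothing else is changed.

**Lemma 2 (Exact feedback).** *In the ideal run, the requests and answers have exactly the law of the actions and rewards of $\mathcal A$ run directly on $f$.*

The negative update is what makes this true. It leaves the remaining reserve independent of the answer, so later requests cannot depend on the error in the reserve.

**Main result.** The actual and ideal runs differ by a single Gaussian shift, whose size does not grow with $T$. This leads to the following.

**Theorem 3 (Main result).** *For every policy $\mathcal A$, every $f\in\mathcal H_k$ and every $T$, Algorithm 1 has the following properties.*

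*(a) The expected number of blocks in the first $T$ plays, and hence $S_T(\mathcal A',f)$, is at most*

$$\frac{2\gamma_T+\ln(1+T)+\ln\rho}{\kappa(\rho)}.$$

*(b) For every measurable $h\ge0$, we have $\mathbb E\sum_{t\le T}h(x_t)\le\rho\,\mathbb E\sum_{t\le T}h(z_t)$.*

*(c) Let $Z\in[0,1]$ be a function of the requests and answers. If its mean is at most $p\in(0,1]$ when $\mathcal A$ is run directly on $f$, then under the wrapper*

$$\mathbb EZ\le p\,\exp\big(\mu\sqrt{2\ln(1/p)}\big),\qquad\text{where }\mu=\sqrt\lambda\,\|f\|_k/\sigma.$$

Part (a) also bounds the number of distinct actions and the number of times that feedback is read.

### 3.2 Applications to Specific Settings

We first apply the theorem to regret.

**Corollary 4.** *Let $\alpha>0$, $T\ge2$ and $\lambda=\alpha^2\sigma^2/(2B^2\ln T)$. For every $\mathcal A$ and every $f$ with $\|f\|_k\le B$,*

$$R_T(\mathcal A',f)\le\rho e^{\alpha}\max\{R_T(\mathcal A,f),\,2B\}.$$

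*Taking $\rho=e^\alpha=\sqrt{1+\varepsilon}$ with $\varepsilon\le1$ gives the factor $1+\varepsilon$ with $O(\varepsilon^{-2}(\gamma_T+\ln T))$ expected switches.*

To see this, use (b) with $h=\max f-f\le2B$. Then use (c) with $Z=\sum_{t\le T}h(z_t)/(2BT)$ and $p=\max\{R_T(\mathcal A,f),2B\}/(2BT)$, which lies in $[1/T,1]$.

No regret bound for $\mathcal A$ needs to be known. For example, taking $\mathcal A$ to be minimax optimal shows that this many switches attain the minimax regret within a factor $1+\varepsilon$, for any kernel and domain on which that regret is at least $2B$.

In finite dimension, the ideal run can be implemented, and no norm bound is needed.

**Corollary 5.** *Let $\mathcal X$ span $\mathbb R^d$ and let $f(x)=\theta^\top x$. After $d$ initial plays, the wrapper can be started so that the requests and answers have exactly the law of a direct run of $\mathcal A$. For all $\theta\in\mathbb R^d$ and all $T$,*

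$$R_T(\mathcal A',f)\le\rho R_T(\mathcal A,f)+d(\max f-\min f),\qquad S_T(\mathcal A',f)\le d+\frac{(d+1)\ln(1+T)+\ln\rho}{\kappa(\rho)}.$$

Since this holds for each $\theta$, it transfers gap-dependent bounds, bounds for sparse $\theta$, and Bayesian bounds under any prior.

The next result covers the sub-Gaussian noise assumed by Bogunovic et al. (2022). It can be applied with $\pi=\mathcal A'$.

**Proposition 6.** *For every policy $\pi$ and $T\ge2$, there is a policy with the following property. Under any independent $\sigma$-sub-Gaussian noise, and for all $\|f\|_k\le B$, its expected regret is at most $O(\ln^3T)\,R_T(\pi,f)+O(B)$ and its expected number of switches is at most $S_T(\pi,f)+O(1)$. Here $R_T$ and $S_T$ refer to Gaussian noise.*

### 3.3 Lower Bounds and Comparisons to Existing Bounds

A *simulator* is any procedure that answers requests in order, giving its $t$-th answer after a finite number $N_t$ of plays in total. It may know the requests in advance, and may play any actions adaptively.

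**Theorem 7 (Converse for every kernel).** *Let $\mathcal X$ be finite, $\lambda\ge1$ and $\rho\ge1$. There is a fixed sequence of $T$ requests with the following property. Suppose that a simulator satisfies Theorem 3(c) on this sequence for all $f\in\mathcal H_k$, and that $\mathbb EN_t\le\rho t$ for all $t$ when $f=0$. Then its expected number of switches under $f=0$ is at least*

$$\frac{\gamma_T}{25\ln(250\rho)}-\log_2(4T).$$

For fixed $\rho>1$, Algorithm 1 answers $T$ requests with $O(\gamma_T+\ln T)$ expected switches (Appendix C). Thus $\gamma_T$ is the switching cost of such a simulation for every kernel, up to constant factors and an additive logarithm.

We next turn to lower bounds that assume only a regret guarantee. Set $B=\sigma=1$, and measure a policy's switches by $\sup_{\|f\|_k\le1}S_T(\pi,f)$. We consider two quantities:

- $S^{\rm all}(T,\rho)$ is the least number of switches such that every $\mathcal A$ has a counterpart $\pi$ with $R_T(\pi,f)\le\rho\max\{R_T(\mathcal A,f),2\}$ for all $\|f\|_k\le1$.
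- $S^{\rm wc}(T,R)$ is the least number of switches of a policy with $R_T(\pi,f)\le R$ for all $\|f\|_k\le1$.

For the squared exponential (SE) and Matérn-$\nu$ kernels, take $\mathcal X=[0,1]^d$. For the linear kernel, take $d\ge2$ and the worst compact subset of the unit ball. The kernel parameters and $d$ are fixed, and $T$ is sufficiently large. In the linear case, the implied constants below do not depend on $d$.

**Theorem 8 (Trade-offs).** *(i) Let $K=d$ for the linear kernel and $K=(\ln T/\ln\ln T)^d$ for the SE kernel. For $2\le\rho\le T^{1/4}$ and $K\sqrt T\ln^2T\le R\le T^{0.6}$,*

$$S^{\rm all}(T,\rho)=\Theta\Big(\frac{K\ln T}{\ln\rho}\Big),\qquad S^{\rm wc}(T,R)=\Theta\Big(K\ln\frac{\ln T}{\ln(R/\sqrt T)}\Big).$$

*(ii) For the Matérn kernel, $2\le\rho\le T^{1/4}$ and $T^{\frac{\nu+d}{2\nu+d}}\ln T\le R\le T$,*

$$\Omega\big((T/\rho)^{\frac d{2\nu+d}}\big)\le S^{\rm all}(T,\rho)\le O\big((T/\rho)^{\frac d{2\nu+d}}\ln T\big),\qquad S^{\rm wc}(T,R)=\Theta\big((T/R)^{d/\nu}\big).$$

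| Kernel | RGP-PE (upper bound) | Matching any algorithm within a factor 2 | Near-minimax regret |
|---|---|---|---|
| Linear | $d\ln^2T$ | $d\ln T$ | $d\ln\ln T$ |
| SE | $\frac{(\ln T)^{d+2}}{(\ln\ln T)^d}$ | $\frac{(\ln T)^{d+1}}{(\ln\ln T)^d}$ | $\frac{(\ln T)^{d}}{(\ln\ln T)^{d-1}}$ |
| Matérn | $T^{\frac d{2\nu+d}}$ | $T^{\frac d{2\nu+d}}$ | $T^{\frac d{2\nu+d}}$ |

*Table 1: Numbers of switches. The last two columns are necessary and sufficient. The RGP-PE column evaluates $\gamma_T\ln T$ using Appendix A. The Matérn row omits logarithmic factors.*

- For the linear kernel, the wrapper has the optimal order throughout $2\le\rho\le T^{1/4}$. The last column extends the known rate for independent arms.
- For the SE kernel, the wrapper again has the optimal order, while near-minimax regret needs strictly fewer switches. In one dimension it needs $\Theta(\ln T)$.
- For the Matérn kernel, matching any algorithm on every function costs about as many switches as the worst-case rate alone. The lower bounds here also hold for the number of distinct actions.

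## 4 Conclusion

Any GP bandit algorithm can be run with a number of switches proportional to the information gain, at an arbitrarily small multiplicative cost in regret. The regret guarantees are in expectation, and the factor $1+\varepsilon$ requires Gaussian noise of known variance. The wrapper does not reduce computation. Whether the factor $\varepsilon^{-2}$ is necessary as $\varepsilon\to0$ remains open.

# Appendix

## A Preliminaries

Every determinant below is of the identity plus a finite-rank operator.

Let $D(\delta)$ be the least $D\ge1$ such that some subspace of dimension at most $D$ is within distance $\delta/2$ of every $\phi(x)$. For any $n$ points, projecting onto this subspace shows that the eigenvalues $\beta_1\ge\beta_2\ge\cdots$ of $\sum_i\phi(x_i)\phi(x_i)^\top$ satisfy

$$\sum_{j>D(\delta)}\beta_j\le n\delta^2/4.\tag{2}$$

Consequently,

$$2\gamma_T\le D(\delta)\ln(1+T/\lambda)+T\delta^2/\lambda.\tag{3}$$

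We use the following bounds.

- **Linear kernel:** $D(\delta)\le d$.
- **SE kernel with lengthscale $l$:** With $w(x)=e^{-\|x\|^2/(2l^2)}$, the functions $w(x)x^a/(l^{|a|}\sqrt{a!})$ for $a\in\mathbb N^d$ form a feature map. The squares of the features of degree at least $n$ sum to a Poisson tail, which is at most $(d/l^2)^n/n!$. Hence $D(T^{-1/2})=O((\ln T/\ln\ln T)^d)$.
- **Matérn kernel:** The distance from any $\phi(x)$ to the span of the features of a grid with small spacing $h$ is $O(h^\nu)$ (Wu and Schaback, 1993). Hence $D(\delta)=O(\delta^{-d/\nu})$ for $\delta\le1$.

For $\lambda=\Omega(1/\ln T)$, inequality (3) gives $\gamma_T=O(K\ln T)$ for the linear and SE kernels, using $\delta=T^{-1/2}$. For the Matérn kernel, $\delta=T^{-\nu/(2\nu+d)}$ gives $\gamma_T=O(T^{d/(2\nu+d)}\ln T)$.

## B Properties of the Reserve

**Proof of Lemma 1.** We show by induction that $V_t\succ0$, and that $c(x,x')=\varphi(x)^\top V_t^{-1}\varphi(x')$ after request $t$. Both statements hold for $t=0$.

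Since $\varphi(z_t)\ne0$, we have $\ell_t>0$. After Step 3, $c(z_t,z_t)=\ell_t/(1+n_t\ell_t)$. This is less than 1 if $n_t\ge1$. If $n_t=0$, then $m_t>0$, so $\ell_t<1$. Thus Steps 4 and 5 are well defined, and subtracting $\varphi(z_t)\varphi(z_t)^\top$ preserves positive definiteness. The Sherman–Morrison formula completes the induction, and the matrix determinant lemma gives

$$\det V_t/\det V_{t-1}=1+(n_t-1)\ell_t.\tag{4}$$

The diagonal entry of $V_t$ for the constant feature is $1+N_t-t$. It is a positive integer, so $N_t\ge t$.

We now drop the index $t$. Suppose first that $m\ge\lfloor\rho\rfloor$, and set $u=\ell/(1-\ell)$, so that $mu=\rho-1$. We have $\mathbb En=\rho$, and each nonzero value of $n$ equals $m+\vartheta$ for some $\vartheta\in[0,1]$. For such a value, concavity of the logarithm gives

$$\ln(1+nu)=\ln\rho+\ln\Big(1+\frac{\vartheta u}\rho\Big)\ge\ln\rho+\frac{n-m}\rho\ln(1+u)\ge\kappa(\rho)+\frac n\rho\ln(1+u).$$

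The last step uses $m\ln(1+u)\le\rho-1$. Taking expectations,

$$\mathbb E\ln(1+nu)\ge\kappa(\rho)\,\mathbb P(n\ge1)+\ln(1+u).$$

The ratio in (4) equals $(1+nu)/(1+u)$, which proves the claim in this case.

If $m<\lfloor\rho\rfloor$, then $n$ has the same law as at $m=\lfloor\rho\rfloor$, and $\ell$ is larger. Since $n\ge1$, the ratio in (4) is nondecreasing in $\ell$, so the claim follows from the boundary case. ∎

**Proof of Lemma 2.** Let $\mathcal G_t$ be generated by the random seed of $\mathcal A$ and by $(z_s,n_s,\tilde y_s)_{s\le t}$. The real rewards are not among these generators. We show by induction that, given $\mathcal G_t$, the error $e=g-f$ has law $GP(0,\sigma^2c)$. For $t=0$, this is the definition of the ideal run.

The pair $(z_t,n_t)$ depends only on $\mathcal G_{t-1}$ and fresh randomness, so conditioning on it does not change the law of $e$. Write $z,n,\ell$ for $z_t,n_t,\ell_t$.

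If $n\ge1$, Step 3 adds $\frac{n\,c(\cdot,z)}{1+n\ell}(\bar\eta-e(z))$ to $e$, where $\bar\eta\sim N(0,\sigma^2/n)$ is independent of $e$. The result is a centered GP whose covariance is $\sigma^2$ times

$$c+\Big(-\frac{2n}{1+n\ell}+\frac{n^2(\ell+1/n)}{(1+n\ell)^2}\Big)c(\cdot,z)c(z,\cdot).$$

This equals the updated $c$ in (1).

Now let $e$ and $c$ denote the values after Step 3, and let $v=c(z,z)<1$. For an independent standard normal $\xi$, Steps 4 and 5 give

$$\tilde y_t-f(z)=e(z)+\sigma\sqrt{1-v}\,\xi,\qquad e^{\rm new}=e-\frac{\sigma\,c(\cdot,z)}{\sqrt{1-v}}\,\xi.$$

These are jointly Gaussian and centered. The first has variance $\sigma^2$. The second has covariance $\sigma^2\big(c+c(\cdot,z)c(z,\cdot)/(1-v)\big)$, as in (1) with weight $-1$. Their cross-covariance at any $x$ is $\sigma^2c(x,z)-\sigma^2c(x,z)=0$.

They are therefore independent, so conditioning on $\tilde y_t$ preserves the law of $e^{\rm new}$. This completes the induction. It also shows that $\tilde y_t\sim N(f(z_t),\sigma^2)$ given everything that $\mathcal A$ has seen, which proves the lemma. ∎

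## C Switching and Regret Analysis

**Proof of Theorem 3.** *(a)* Let $\tau$ be the first $t$ with $N_t\ge T$. By Lemma 1, $\tau\le T$. The event $\{t\le\tau\}$ is determined before request $t$, so summing the inequality in Lemma 1 gives

$$\kappa(\rho)\,\mathbb E\,\#\{t\le\tau:n_t\ge1\}\le\mathbb E\ln\det V_\tau.$$

Let $W=I+\sum_{s<\tau}n_s\varphi(z_s)\varphi(z_s)^\top\succeq V_{\tau-1}$ and $P=\varphi(z_\tau)\varphi(z_\tau)^\top$. We claim that $\det V_\tau\le\rho\det(W+P)$.

- If $m_\tau>\lfloor\rho\rfloor$, the ratio in (4) is at most $1+m_\tau\ell_\tau\le\rho$.
- Otherwise $n_\tau-1\le\rho$, so $\det V_\tau\le\det(W+\rho P)\le\rho\det(W+P)$.

The operator $W+P$ involves at most $T$ plays. Fischer's inequality, applied to the block of kernel features and the constant feature, gives $\ln\det(W+P)\le2\gamma_T+\ln(1+T)$.

*(b)* Since $N_T\ge T$, we have $\sum_{t\le T}h(x_t)\le\sum_{t\le T}n_th(z_t)$. Each $n_t$ has conditional mean $\rho$ given $z_t$ and the past.

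*(c)* Write the initial function as $g=\sigma\sum_j\xi_j\varphi_j$, with independent standard normal $\xi_j$. We have $f=\theta^\top\varphi$ for some $\theta$ with $\|\theta\|=\sqrt\lambda\|f\|_k$. The ideal run shifts $(\xi_j)$ by $\theta/\sigma$, which has norm $\mu$. The likelihood ratio $\Lambda$ of the actual run to the ideal run therefore satisfies $\mathbb E_{\rm ideal}\Lambda^q=e^{q(q-1)\mu^2/2}$.

By Lemma 2, $\mathbb E_{\rm ideal}Z\le p$. As in Mironov (2017), Hölder's inequality gives, for $q>1$,

$$\mathbb EZ=\mathbb E_{\rm ideal}[\Lambda Z]\le e^{(q-1)\mu^2/2}\,p^{1-1/q}.$$

Take $q=\sqrt{2\ln(1/p)}/\mu$. If this is at most 1, the claimed bound is at least 1 and holds trivially. If $\mu=0$, the two runs coincide. ∎

Applying the argument for (a) at request $T$ bounds the expected number of blocks used for $T$ requests by $\mathbb E[2\gamma_{N_T}+\ln(1+N_T)]/\kappa(\rho)$. Since $\gamma_N\le\lceil N/T\rceil\gamma_T$ and $\mathbb EN_T=\rho T$, this is at most $\big(2(1+\rho)\gamma_T+\ln(1+\rho T)\big)/\kappa(\rho)$.

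**Proof of Corollary 5.** Choose $b_1,\dots,b_d\in\mathcal X$ maximizing $|\det(b_1,\dots,b_d)|$. By Cramer's rule, every $x\in\mathcal X$ equals $\sum_ia_i(x)b_i$ with $|a_i(x)|\le1$. Play each $b_i$ once and observe $y_i$. Start the wrapper with

$$\varphi(x)=(a(x),1),\qquad c(x,x')=\varphi(x)^\top\varphi(x'),\qquad g(x)=\sum_ia_i(x)y_i+\sigma\xi,$$

where $\xi$ is an independent standard normal. Then $g\sim GP(f,\sigma^2c)$, so this is an ideal run and Lemma 2 applies. The proofs of (a) and (b) carry over, with Hadamard's inequality giving $\ln\det(W+P)\le(d+1)\ln(1+T)$. ∎

## D Sub-Gaussian Noise

**Proof of Proposition 6.** We convert repeated plays of one action into one nearly Gaussian reward. The conversion uses a signed density, in the spirit of Lou et al. (2024).

Rescale so that $\sigma=1$, and let $L=\lceil2\ln T\rceil$ and $m=4000L^2$. At an action with mean $\theta$, form independent averages $\bar y_0,\dots,\bar y_L$ of $m$ plays each. Let $U_i=\bar y_i-\bar y_0$. With $p$ the standard normal density and $H_j$ the probabilists' Hermite polynomials, define

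$$q(u)=p(u)\sum_{j=0}^L\frac{H_j(u)}{j!}\,U_1\cdots U_j.$$

This integrates to 1. Output $\bar y_0+u$, where $u$ is drawn from the normalized positive part of $q$. That density is within $2\int q_-$ of $q$ in $L_1$. We use below that a centered variable with sub-Gaussian variance proxy $v$ has $2j$-th moment at most $2\,j!\,(2v)^j$.

Given $\bar y_0$, the mean of $q$ is the Hermite expansion of the $N(\theta-\bar y_0,1)$ density, truncated at degree $L$. By orthogonality, the expected $L_1$ truncation error is at most $\big(2\sum_{j>L}(2/m)^j\big)^{1/2}=O(e^{-L})$.

To bound $q_-$, let $a=1/(10\sqrt L)$ and $G\sim N(0,1)$. Suppose that all $|U_i|\le a$ and that $|u|\le3\sqrt L$. Since $H_j(u)=\mathbb E(u+\mathrm iG)^j$,

$$|q(u)/p(u)-1|\le\mathbb Ee^{a(|u|+|G|)}-1<1,$$

so $q(u)>0$. For $u\sim p$, these conditions fail with probability at most $2Le^{-10L}+2e^{-4.5L}$. By orthogonality and Hölder's inequality, $\mathbb E\int q^2/p\le1+2\sum_{j\ge1}(4/m)^j\le2$. The Cauchy–Schwarz inequality now gives $\mathbb E\int q_-=O(e^{-L})$.

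The output is thus within $O(T^{-2})$ of $N(\theta,1)$ in total variation. Replace each play of $\pi$ by these $O(\ln^3T)$ plays of the same action, and stop after $T$ plays. The resulting run can be coupled with a Gaussian run of $\pi$, except with probability $O(1/T)$. Both claims follow. ∎

## E Lower Bounds

### E.1 Proof of Theorem 7

Replace $k$ by $k/\lambda$ and rescale the rewards, so that $\lambda=\sigma=1$ and $\|\phi(x)\|\le1$. We may assume that $k\not\equiv0$.

**The requests.** Set $G_0=0$. Given $G_{j-1}$, let $v_j=\max_x\phi(x)^\top(I+G_{j-1})^{-1}\phi(x)\le1$. Group $j$ consists of $r_j=\lceil24/v_j\rceil$ requests of a maximizer $z$, and $G_j=G_{j-1}+r_j\phi(z)\phi(z)^\top$. The $v_j$ are nonincreasing, and $24\le r_jv_j\le25$.

Let $m$ be the number of complete groups among the first $T$ requests. Then $25^m\le\det(I+G_m)\le26^m$ and $Tv_{m+1}\le25(m+1)$. By monotonicity and concavity of the log-determinant,

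$$2\gamma_T\le\ln\det(I+G_m)+Tv_{m+1}\le29(m+1).\tag{5}$$

If $m=0$ the claimed bound is negative, so assume that $m\ge1$.

**The plays must dominate the requests.** Let $W_j$ be the sum of $\phi(x)\phi(x)^\top$ over the plays made before group $j$ is fully answered. We claim that, almost surely under $f=0$,

$$I+G_j\preceq5(I+W_j).\tag{6}$$

The operator $W_j$ takes countably many values. Fix a value $W$ of positive probability. For some $C$, there is an event $E$ of positive probability on which $W_j=W$ and on which the number of plays, the rewards and the answers so far are all bounded by $C$ in absolute value.

Fix a vector $u$ with $a^2=u^\top G_ju>0$. Let $f=Mu^\top\phi$, with $M\to\infty$. The Gaussian likelihood ratio gives

$$\mathbb P_f(E)\ge\exp\big(-M^2u^\top Wu/2-O(M)\big).$$

In a direct run on $f$, the rewards for the first $j$ groups are all bounded by $C$ with probability at most $\exp(-M^2a^2/2+O(M))$. Property (c) therefore gives

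$$\mathbb P_f(E)\le\exp\big(-M^2a^2/2+M^2a\|u\|+O(M)\big).$$

Hence $u^\top Wu\ge a^2-2a\|u\|\ge a^2/2-2\|u\|^2$. This means $G_j\preceq2W+4I$, which implies (6).

**Counting switches.** Restricting (6) to the range of $G_m$, whose dimension is at most $m$, gives

$$\det(I+W_m)\ge5^{-m}\det(I+G_m)\ge5^m.$$

Give weight $v_j$ to each play made while a request of group $j\le m$ is pending. The weights are nonincreasing and $\mathbb EN_t\le\rho t$. Summation by parts then bounds the expected total weight by $\rho\sum_{j\le m}r_jv_j\le25\rho m$.

Cut these plays at every switch, and also wherever $\lfloor\log_2v_j\rfloor$ changes. Since $1/T\le v_j\le1$ for $j\le m$, there are at most $\log_2(2T)$ extra cuts. Let $Q$ be the number of pieces.

By (6), a play of weight $v_j$ has leverage at most $5v_j$ with respect to the earlier plays. A piece of total weight $\omega$ therefore multiplies the determinant by at most $1+10\omega$. Using $\ln(1+y)\le\ln(250\rho)+y/(250\rho)$, we obtain

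$$m\ln5\le\mathbb EQ\cdot\ln(250\rho)+m.$$

Thus $\mathbb EQ\ge0.6\,m/\ln(250\rho)$. By (5), $m\ge\gamma_T/15-1$, and the theorem follows. ∎

### E.2 A Benchmark Policy

From now on, $B=\sigma=1$. The next lemma is a bounded-regret statement of the kind studied by Bubeck et al. (2013).

**Lemma 9.** *There is a policy for $M$ arms whose regret is at most $37M/\Delta$ whenever one arm has mean $\Delta\in(0,1]$ and the others have mean 0. The policy does not depend on $\Delta$.*

*Proof.* Play each arm once. Thereafter play an arm with the largest index $\max\{\hat\mu(n),n^{-1/2}\}$, where $\hat\mu(n)$ is the average of that arm's $n$ rewards. For the analysis, draw an infinite reward sequence for each arm in advance.

Let $L$ be the last $n$ at which the best arm has $\hat\mu(n)<\Delta/2$, with $L=0$ if there is none. Ville's inequality gives $\mathbb P(L\ge n)\le e^{-n\Delta^2/8}$, so $\mathbb EL\le8/\Delta^2$. The infimum $J$ of that arm's indices satisfies $J^{-2}\le4/\Delta^2+L$. Hence $\mathbb EJ^{-2}\le12/\Delta^2$.

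Another arm receives an $(n+1)$-th play only if its index at $n$ is at least $J$. Its rewards are independent of $J$, so its expected number of plays is at most

$$1+\mathbb E\Big[J^{-2}+\sum_{n\ge1}e^{-nJ^2/2}\Big]\le1+36/\Delta^2.\qquad\blacksquare$$

### E.3 Linear and SE Kernels

Functions in the SE RKHS are analytic, so bumps with disjoint supports are unavailable. We instead make every action that carries information about a distant bump expensive.

**Lemma 10.** *For the SE kernel, and for the linear kernel on $\{e_1,\dots,e_d\}$, there are $M=\Theta(K)$ cells $\mathcal C_i$ partitioning $\mathcal X$, points $a_i\in\mathcal C_i$, and functions $f_0,b_1,\dots,b_M$ such that*

$$f_0\le0,\qquad f_0(a_i)=0,\qquad|b_i-\mathbf 1_{\mathcal C_i}|\le T^{0.01}|f_0|.$$

*Moreover, $\|f_0+\Delta b_i\|_k\le1$ for $0\le\Delta\le T^{-0.01}$.*

*Proof.* In the linear case, take $f_0=0$ and $b_i(x)=x_i$.

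In the SE case, let the $a_i$ form the grid $\{1/n,\dots,1\}^d$, with nearest-point cells. Let $r(x)$ be the distance from $x$ to the grid. With $w$ as in Appendix A, define

$$F(x)=w(x)\sum_{j=1}^d\prod_{s=1}^n(x_j-s/n)^2.$$

In each product, all factors except the one for the nearest grid value are at least $(2n)^{-2}$. Hence $F(x)\ge n^{-O(n)}r(x)^2$.

Let $L_i$ be the tensor-product Lagrange polynomial for $a_i$, and set

$$b_i(x)=\frac{w(x)L_i(x)^2}{w(a_i)}\big(1-u_i^\top(x-a_i)\big),\qquad u_i=\nabla\ln(wL_i^2)(a_i).$$

Then $b_i(a_j)=\mathbf 1\{i=j\}$ and $\nabla b_i(a_j)=0$ for all $j$.

Both $F$ and $b_i$ equal $w$ times a polynomial of degree $O(n)$ whose absolute coefficients sum to $n^{O(n)}$. By the feature map in Appendix A, their RKHS norms are at most $n^{O(n)}$. The same bound holds for their second derivatives on the cube. Taylor's theorem at the nearest grid point gives $|b_i-\mathbf 1_{\mathcal C_i}|\le n^{O(n)}r^2$.

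Take $f_0=-F/(2\|F\|_k)$ and $n=\lfloor c\ln T/\ln\ln T\rfloor$. For a small enough constant $c$, the accumulated factors $n^{O(n)}$ are at most $T^{0.01}/2$. ∎

For $\Delta\le T^{-0.01}$, the function $f_0+\Delta b_i$ has maximum $\Delta$, attained at $a_i$. It vanishes at the other $a_j$ and is nonpositive outside $\mathcal C_i$. The next lemma adapts the time-window arguments of Gao et al. (2019) and Simchi-Levi and Xu (2019) to this family.

**Lemma 11.** *Let $s\ge T^{0.7}$, $2s\le s'\le T$ and $\Delta=\sqrt{M/s}/20$. Suppose that $R_T(\pi,f_0)\le T^{0.6}$, and that $R_T(\pi,f_0+\Delta b_i)\le\Delta s'/100$ for all $i$. Then, under $f_0$, the policy makes at least $M/6$ expected switches within rounds $s+1,\dots,s'$.*

*Proof.* Under $f_0$, at least $3M/4$ cells receive at most $4s/M$ expected plays in the first $s$ rounds. Fix such a cell $\mathcal C_i$, and let $E_i$ be the event that it is not visited in $(s,s']$.

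Stop the experiment after round $s'$, or just before observing the first reward from $\mathcal C_i$ after round $s$, whichever comes first. The stopped experiment determines $E_i$. We have $b_i^2\le2\cdot\mathbf 1_{\mathcal C_i}+2T^{0.02}|f_0|$. For large $T$, the KL divergence between the laws of this experiment under $f_0$ and $f_0+\Delta b_i$ is therefore at most

$$\Delta^2\big(4s/M+T^{0.02}R_T(\pi,f_0)\big)\le5\Delta^2s/M=1/80.$$

By Pinsker's inequality, the two probabilities of $E_i$ differ by at most $0.08$.

Under $f_0+\Delta b_i$, the event $E_i$ causes regret at least $\Delta s'/2$, so its probability is at most $0.02$. Its probability under $f_0$ is then at most $0.1$. The expected number of cells visited in the window is thus at least $0.675M$. The expected number of switches is at least $0.675M-1\ge M/6$, since $M\ge2$. ∎

**Lower bounds in Theorem 8(i).** We apply Lemma 11 to consecutive windows $(s_j,s_{j+1}]$, starting from $s_0=\lceil T^{0.7}\rceil$.

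For $S^{\rm all}$, let $\mathcal A$ be the policy of Lemma 9 on the points $a_i$. It has zero regret on $f_0$. A counterpart $\pi$ therefore has $R_T(\pi,f_0)\le2\rho$ and $R_T(\pi,f_0+\Delta b_i)\le37\rho M/\Delta$. Lemma 11 applies with $s_{j+1}=\lceil2\cdot10^6\rho\rceil s_j$. Since $\rho\le T^{1/4}$, there are $\Omega(\ln T/\ln\rho)$ such windows before $T$.

For $S^{\rm wc}$, Lemma 11 applies with $s_{j+1}=\lceil2000R\sqrt{s_j}\rceil$. Let $U=(4000R)^2$ and $r=R/\sqrt T$. Then $s_{j+1}\le\sqrt{Us_j}$, so $\ln(U/s_j)\ge0.3\cdot2^{-j}\ln T$. For large $T$, we also have $\ln(U/T)\le3\ln r$. Hence $s_j\le T$ whenever $2^j\le\ln T/(10\ln r)$. In addition, $s_1\le T$ because $R\le T^{0.6}$. The number of windows is therefore at least

$$\max\{1,\ \log_2(\ln T/\ln r)-5\}\ge\tfrac16\log_2(\ln T/\ln r).\qquad\blacksquare$$

### E.4 Matérn Kernel

We use the standard bump construction (Bull, 2011; Cai and Scarlett, 2021). There is a constant $c>0$ such that, for every $n\ge1$, the unit ball contains $M=n^d$ nonnegative functions with disjoint supports and maximum $\Delta=cn^{-\nu}$.

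Suppose that $\pi$ plays at most $M/2$ distinct actions in expectation under $f=0$. Then it avoids some support with probability at least $1/2$. This probability is unchanged when $f$ is the corresponding bump, and the regret on that bump is at least $\Delta T/2$.

For $S^{\rm wc}$, take the largest $n$ with $\Delta T/2>R$. This gives $M=\Omega((T/R)^{d/\nu})$. For $S^{\rm all}$, let $\mathcal A$ be the policy of Lemma 9 on the maximizers of the bumps, and take the largest $n$ with $\Delta T/2>37\rho M/\Delta$. This gives $M=\Omega((T/\rho)^{d/(2\nu+d)})$. In either case, if no such $n$ exists, the bound follows from $S_T\ge1$. ∎

## F Upper Bounds in Theorem 8

### F.1 Matching Any Algorithm

For the linear and SE kernels, apply Corollary 4 with overhead $\sqrt\rho$ and $e^\alpha=\sqrt2$. We have $\kappa(\sqrt\rho)=\Omega(\ln\rho)$, and $\gamma_T=O(K\ln T)$ by Appendix A.

For the Matérn kernel, let $r=\lfloor\rho/2\rfloor$. Apply Corollary 4 with total factor 2 and horizon $\lceil T/r\rceil$. Repeat each play $r$ times and discard the extra rewards. This adds no switches and multiplies the regret by at most $r$. The bound on $\gamma_{\lceil T/r\rceil}$ from Appendix A gives the claim. ∎

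### F.2 Worst-Case Regret

Here we use phased elimination with small designs. The exchange argument below is standard in optimal design (Madan et al., 2019); see Neumayer and Ullrich (2026) for related kernel designs.

**Lemma 12.** *Every nonempty finite $\mathcal Y\subseteq\mathcal X$ contains points $x_1,\dots,x_s$, with $s=4D(\delta)-1$ and repetitions allowed, such that each $x\in\mathcal Y$ has weights $a(x)\in\mathbb R^s$ satisfying*

$$\|a(x)\|\le1,\qquad\Big\|\phi(x)-\sum_ia_i(x)\phi(x_i)\Big\|\le\delta.$$

*Proof.* Write $\phi_i=\phi(x_i)$ and $\Gamma=\delta^2I+\sum_{i\le s}\phi_i\phi_i^\top$. Choose the points to maximize $\det(\delta^{-2}\Gamma)$. Append $x_{s+1}=x$, and let $\tau_i=\phi_i^\top(\Gamma+\phi_{s+1}\phi_{s+1}^\top)^{-1}\phi_i$.

Deleting point $i$ multiplies the determinant by $1-\tau_i$. By maximality, $\tau_{s+1}$ is therefore the smallest $\tau_i$. By (2), $\sum_i\tau_i=\sum_j\beta_j/(\beta_j+\delta^2)\le2D(\delta)$. Hence $\tau_{s+1}\le1/2$, which is equivalent to $\phi(x)^\top\Gamma^{-1}\phi(x)\le1$.

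For $a_i(x)=\phi(x)^\top\Gamma^{-1}\phi_i$, direct expansion gives

$$\|a(x)\|^2+\delta^{-2}\Big\|\phi(x)-\sum_ia_i(x)\phi_i\Big\|^2=\phi(x)^\top\Gamma^{-1}\phi(x)\le1.\qquad\blacksquare$$

Restrict the domain to a $1/T$-net in the feature metric, which adds at most 1 to the regret. For all three kernels, its size $N$ is polynomial in $T$. Set $L=2\ln(2NT^2)$, and fix accuracies $1=\delta_0>\delta_1>\dots>\delta_H$ with $H\le T$.

In epoch $h$, apply Lemma 12 to the active set with $\delta=\delta_h$. Play each selected point for $\lceil L/\delta_h^2\rceil$ consecutive rounds, and estimate $f(x)$ by $\sum_ia_i(x)\bar y_i$. Retain the points whose estimates are within $4\delta_h$ of the largest. After epoch $H$, play one surviving point. The procedure stops whenever $T$ plays have been made.

The bias of each estimate is at most $\delta_h$. By a union bound, with probability at least $1-1/T$, the noise in every estimate is also at most $\delta_h$. On this event the best net point survives, and all survivors of epoch $h$ are within $8\delta_h$ of it in value. Therefore

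$$S_T\le4\sum_{h=1}^HD(\delta_h),\qquad R_T=O\Big(1+L\sum_{h=1}^HD(\delta_h)\frac{\delta_{h-1}}{\delta_h^2}+T\delta_H\Big).$$

**Linear and SE kernels.** Let $r=R/\sqrt T$, $H=\lceil\log_2(\ln T/\ln r)\rceil$ and $\delta_h=T^{-(1-2^{-h})/2}$. Then $\delta_{h-1}/\delta_h^2=\sqrt T$ and $T\delta_H\le\sqrt{rT}$. The number of switches is $O(KH)$. The regret is $O(\sqrt T(LKH+\sqrt r))$, which is at most $R$ for large $T$ because $r\ge K\ln^2T$.

**Matérn kernel.** Let $\delta_h=2^{-h}$, and stop at the first $H$ with $\delta_H\le cR/T$, for a small constant $c$. Both sums are geometric. The number of switches is $O((T/R)^{d/\nu})$. The regret is at most $R/2+O(L(T/R)^{1+d/\nu})$, which is at most $R$ for large $T$ in the stated range. ∎
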